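\documentclass[journal,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\dv}{\mathsf{div}\,}
\newcommand{\mse}{\mathsf{MSE}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bgam}{\bm{\gamma}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

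\title{A Cube-Root Law for Attaining the Moore-Penrose Bound of a Singular Fisher Information Matrix in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a singular Fisher information matrix $\bm{J}$, the trace of the Moore-Penrose inverse $\bm{J}^\dagger$ is the least Cram\'er-Rao bound on total variance that a minimum constraint function can give. The affine constraint that gives it depends on the unknown parameter. We ask at how many parameter values one constraint and one estimator can reach this bound. We consider smooth models in white Gaussian noise of small variance $\sigma^2$, where $\bm{J}$ has constant rank $r$ and the parameter lies in a compact set on which the range of $\bm{J}$ is nowhere integrable. Complex blind channel estimation is an example. For every constraint and every estimator, biased or not, the mean-square error exceeds $\tr\bm{J}^\dagger$ on a fraction at least of order $(\sigma^2\ln(1/\sigma))^{1/3}$ of the identifiable parameter values. For $r\geq3$, this order is attained by a smooth minimum constraint function and a biased estimator, both tuned to $\sigma$. For $r\geq3$ we also find the exact order when the target is $(1+\eta)\tr\bm{J}^\dagger$, for small $\eta$ of either sign.
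\end{abstract}

\section{Introduction}
This paper determines how far the Moore-Penrose bound of a singular Fisher information matrix (FIM) can be attained when the constraint has to be chosen without knowing the parameter. A singular FIM $\bm{J}$ is commonly handled by imposing a constraint $\bm{f}(\bt)=\bm{0}$ and using the constrained Cram\'er-Rao bound (CRB) \cite{StoicaNg}. A \emph{minimum constraint function} has as many components as the nullity of $\bm{J}$, a Jacobian of full rank, and a finite constrained CRB. Li and Yeh \cite{LiYeh} prove that $\bm{J}^\dagger$ has the smallest eigenvalues among the CRBs of all such constraints, and they propose it as a bound for the joint design of constraints and unbiased estimators. The corresponding statement for the trace appears in the work of de Carvalho, Cioffi and Slock \cite{Carvalho2000,Carvalho2017}.

These results concern one parameter value at a time. The optimal affine constraint in \cite{LiYeh} is built from the null space of $\bm{J}(\bt)$, which in general moves with $\bt$. In blind channel estimation, for instance, one observes a noisy convolution $\bm{s}*\bm{h}$, and the null space is spanned by $(\bm{s},-\bm{h})$. A designer who knew this vector would have nothing left to estimate. It is therefore natural to fix one constraint and one estimator, and to measure the set of parameters at which the mean-square error (MSE) misses the target $\tr\bm{J}^\dagger$. We call this measure the \emph{outage}.

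Earlier work treats given constraints. Abdallah and Psaromiligkos \cite{Abdallah} compute the MSE of subspace estimators under several ways of resolving a phase ambiguity, and Do and Lozano \cite{DoLozano} extend the CRB to arbitrary constraint sets. Two phenomena make a bound on the outage of \emph{all} designs more delicate. First, the constrained CRB equals $\bm{J}^\dagger$ wherever the constraint surface is tangent to the range of $\bm{J}$. The constructions of Alberti \cite{Alberti} and Balogh \cite{Balogh} show that a $C^1$ graph can be tangent to a non-integrable field of planes outside a set of arbitrarily small measure. Second, a biased estimator can beat the CRB. Le Cam's theorem \cite{LeCam} confines this to a null set in the limit of small noise, but not at a given noise level. We know of no published result on the least possible outage.

Our contribution is the order of this quantity. Let the noise be white and Gaussian with variance $\sigma^2$, put
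\begin{equation}
\kappa\triangleq\sigma\sqrt{\ln(1/\sigma)}, \notag
\end{equation}
and let the target be $(1+\eta)\tr\bm{J}^\dagger$. Suppose that the model is smooth, that $\bm{J}$ has constant rank $r\geq3$, and that its range is nowhere integrable on the compact set of allowed parameters. For small $\sigma$ and $|\eta|$, the least outage is, up to constant factors,
\begin{equation} \label{eq_law}
\begin{cases}
|\eta|, & \eta\leq-\kappa^{2/3},\\
\kappa^{2/3}, & |\eta|\leq\kappa^{2/3},\\
\kappa/\sqrt{\eta}, & \eta\geq\kappa^{2/3}.
\end{cases}
\end{equation}
With $\mathrm{SNR}=\sigma^{-2}$, the bound $\tr\bm{J}^\dagger$ itself can thus be met outside a fraction of order $(\ln\mathrm{SNR}/\mathrm{SNR})^{1/3}$ of the parameter values, and no design does better. In contrast, the outage of a fixed smooth constraint stays bounded away from zero for every estimator.

The exponent comes from a balance of two costs. A constraint that is re-centered on cells of side $\rho$ has a CRB within a factor $1+O(\rho^2)$ of the target. It fails near the cell boundaries, on a fraction of order $\kappa/\rho$. A bias can remove the excess $\rho^2$ by giving up a further fraction of order $\rho^2$. The sum $\kappa/\rho+\rho^2$ is smallest when $\rho$ has order $\kappa^{1/3}$.

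Several ingredients are classical. The use of the CRB as a differential inequality for the bias goes back to Hodges and Lehmann \cite{HodgesLehmann}, and our change of measure is that of Chapman and Robbins \cite{ChapmanRobbins}. The estimator rests on Stein's identity \cite{Stein} and on the link between risk and elliptic operators \cite{Brown,Bickel}. Its lattice of small sacrificed balls is borrowed from the crushed ice problem \cite{RauchTaylor}. A balance of bulk and interface costs with exponent $2/3$ is also familiar from the theory of microstructure \cite{KohnMuller}.

Section \ref{sec_prelim} describes the model. Section \ref{sec_lower} proves the lower bound in (\ref{eq_law}), and Section \ref{sec_upper} constructs a design that matches it. Section \ref{sec_conclusions} concludes, and the Appendix proves a geometric lemma.

\subsection*{Notation}
Vectors and matrices are set in bold type, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\D$ for the Jacobian, $\bm{e}_i$ for the standard basis vectors, $|\mathcal{A}|$ for the Lebesgue measure of a set, and $\eta_\pm\triangleq\max\{\pm\eta,0\}$. Smooth means $C^\infty$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the objects in Assumption \ref{as_model}, and not on $\sigma$, $\eta$ or the design.

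\section{Preliminaries} \label{sec_prelim}
The observation is
\begin{equation}
\bm{y}=\bm{\mu}(\bt)+\sigma\bm{w},\qquad \bm{w}\sim\mathcal{N}(\bm{0},\bm{I}_M), \notag
\end{equation}
where $\bt$ belongs to an open set $\cO\subset\R^n$.

\begin{assum} \label{as_model}
We have $\bm{\mu}=\bnu\circ\bpi$, where $\bpi:\cO\to\R^r$ is a smooth submersion, $r<n$, and $\bnu$ is a smooth embedding of $\bpi(\cO)$ into $\R^M$. The identifiable parameter $\bb=\bpi(\bt)$ ranges over $\cB\triangleq[0,1]^r$, and $\bt$ is confined to a compact set $\cK\subset\bpi^{-1}(\cB)$. On some open subset of $\cO$ there are smooth coordinates $(\bpi,\bm{u})$ whose inverse $\bm{\Psi}$ is defined on $\cB\times\{\|\bm{u}\|\leq1\}$ and maps this set into $\cK$.
\end{assum}

By the constant rank theorem \cite{Lee}, every smooth $\bm{\mu}$ whose FIM is singular with constant positive rank satisfies this assumption locally, after rescaling $\bb$ and $\bm{u}$.

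Define
\begin{equation}
\bm{G}(\bb)\triangleq(\D\bnu)^T\D\bnu,\qquad
\bm{L}(\bt)\triangleq(\D\bpi)^\dagger,\qquad
\bm{N}(\bt)\triangleq\bm{I}-\bm{L}\,\D\bpi. \notag
\end{equation}
Then
\begin{equation}
\bm{J}=\sigma^{-2}(\D\bpi)^T\bm{G}\,\D\bpi,\qquad
\bm{J}^\dagger=\sigma^2\bm{L}\bm{G}^{-1}\bm{L}^T, \notag
\end{equation}
and $c\sigma^2\leq\tr\bm{J}^\dagger\leq C\sigma^2$ on $\cK$. The columns $\bm{l}_1,\ldots,\bm{l}_r$ of $\bm{L}$ span the range of $\bm{J}$, and $\bm{N}$ is the orthogonal projector onto its null space. Since $\bm{L}^T\bm{N}=\bm{0}$, every $n$-by-$r$ matrix $\bm{X}$ satisfies
\begin{equation} \label{eq_split}
\bm{X}^T\bm{X}=(\D\bpi\,\bm{X})^T\bm{L}^T\bm{L}(\D\bpi\,\bm{X})+(\bm{N}\bm{X})^T(\bm{N}\bm{X}).
\end{equation}

The lower bounds need one more hypothesis.

\begin{assum} \label{as_bracket}
The range of $\bm{J}$ is \emph{nowhere integrable} on $\cK$. That is, at each point of $\cK$ at least one bracket $[\bm{l}_i,\bm{l}_j]\triangleq(\D\bm{l}_j)\bm{l}_i-(\D\bm{l}_i)\bm{l}_j$ is nonzero.
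\end{assum}

Complex blind channel estimation satisfies both assumptions. Let $\bt=(\bm{s},\bm{h})\in\mathbb{C}^{n_s}\times\mathbb{C}^{n_h}$ with $n_s,n_h\geq2$, and let $\bm{\mu}=\bm{s}*\bm{h}$. Let $\cO$ consist of the pairs whose polynomials are coprime and of full degree. The kernel of $\D\bm{\mu}$ is then the complex line through $(\bm{s},-\bm{h})$, so $\bm{\mu}$ is a submersion with real rank $r=2(n_s+n_h-1)$. Assumption \ref{as_model} holds over a small cube of noiseless outputs, and $\cK$ may be taken large enough to allow every phase and any compact range of nonzero scales. The one-form
\begin{equation}
\alpha=\mathrm{Im}(\bm{s}^Hd\bm{s}-\bm{h}^Hd\bm{h}) \notag
\end{equation}
vanishes on the range of $\bm{J}$. For $\bm{v}\neq\bm{0}$ with $\bm{s}^H\bm{v}=0$, both $(\bm{v},\bm{0})$ and $(\sqrt{-1}\,\bm{v},\bm{0})$ lie in this range, and $d\alpha$ takes the value $2\|\bm{v}\|^2$ on the pair. As $d\alpha(\bm{l}_i,\bm{l}_j)=-\alpha([\bm{l}_i,\bm{l}_j])$, Assumption \ref{as_bracket} follows.

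A constraint resolves the ambiguity by keeping one value of $\bt$ for each $\bb$. We allow any measurable way of doing so.

\begin{defn}
A \emph{selection} is a Borel map $\bphi:\cB\to\cK$ with $\bpi(\bphi(\bb))=\bb$. A \emph{design} consists of a selection and an estimator $\hat{\bt}(\bm{y})$. Both may depend on $\sigma$ and $\eta$. With $\mse(\bb)\triangleq\E_{\bb}\|\hat{\bt}-\bphi(\bb)\|^2$, the \emph{outage} of the design is
\begin{equation}
p\triangleq\left|\left\{\bb\in\cB:\ \mse(\bb)>(1+\eta)\tr\bm{J}^\dagger(\bphi(\bb))\right\}\right|. \notag
\end{equation}
\end{defn}

Replacing Lebesgue measure by a prior whose density is bounded above and away from zero changes only the constants. Up to constant factors, the three cases of (\ref{eq_law}) are expressed by
\begin{equation}
R(\sigma,\eta)\triangleq\eta_-+\frac{\kappa}{\sqrt{\eta_++\kappa^{2/3}}}. \notag
\end{equation}

We use the CRB in the form that permits bias.

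\begin{theorem}[CRB for biased estimators] \label{thm_crb}
Let $\bm{m}(\bb)\triangleq\E_{\bb}[\hat{\bt}]$. Wherever the MSE is finite,
\begin{equation}
\mse(\bb)\geq\sigma^2\,\tr\left(\D\bm{m}\,\bm{G}^{-1}(\D\bm{m})^T\right). \notag
\end{equation}
\end{theorem}
\begin{proof}
Put $\bm{X}=\E_{\bb}[(\hat{\bt}-\bphi(\bb))\bm{w}^T]$. Then $\sigma\D\bm{m}=\bm{X}\,\D\bnu$. Since $\D\bnu\,\bm{G}^{-1}(\D\bnu)^T$ is an orthogonal projector, the right side is at most $\|\bm{X}\|^2$. Bessel's inequality gives $\|\bm{X}\|^2\leq\mse(\bb)$.
\end{proof}

\section{A Lower Bound on the Outage of Every Design} \label{sec_lower}
We prove two lower bounds. The first applies to all designs.

\begin{theorem} \label{thm_lower}
Under Assumptions \ref{as_model} and \ref{as_bracket}, there is $c>0$ such that, for all sufficiently small $\sigma$ and $|\eta|$, every design has outage
\begin{equation}
p\geq c\,R(\sigma,\eta). \notag
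\end{equation}
\end{theorem}

The second covers any fixed constraint, such as a pilot or the affine constraint of \cite{LiYeh}, that defines a smooth selection on $\cB$.

\begin{theorem} \label{thm_lipschitz}
Under Assumptions \ref{as_model} and \ref{as_bracket}, for each $\Lambda$ there is $c_\Lambda>0$ with the following property. If $\sigma,|\eta|\leq c_\Lambda$, then every design whose selection is $\Lambda$-Lipschitz has outage $p\geq c_\Lambda$.
\end{theorem}

The proofs follow the mean of the estimator around a small square. A small outage forces this mean to move almost within the range of $\bm{J}$, and non-integrability then prevents its path from closing.

Fix a design, let $|\eta|\leq1$, and let $\sigma$ be small. Let $\cS\subset\cB$ be the set where the target is met, so that $|\cB\setminus\cS|=p$. We may assume that $\cS$ is nonempty. Fix a closed neighborhood $\cK'\subset\cO$ of $\cK$ consisting of all points within some positive distance of $\cK$.

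\begin{lem} \label{lem_change}
The mean $\bm{m}$ is smooth. There is a constant $C_1$ such that, for $\bb'\in\cS$ and $\bb\in\cB$,
\begin{equation}
\|\bm{m}(\bb)-\bphi(\bb')\|+\sigma\|\D\bm{m}(\bb)\|\leq C\sigma\exp\left(C_1\|\bb-\bb'\|^2/\sigma^2\right). \notag
\end{equation}
\end{lem}
\begin{proof}
Work under $\bb'$, and put $\bm{a}=(\bnu(\bb)-\bnu(\bb'))/\sigma$. The likelihood ratio $Z=\exp(\bm{a}^T\bm{w}-\|\bm{a}\|^2/2)$ is a smooth function of $\bb$ with values in $L^2$, and
\begin{equation}
\bm{m}(\bb)-\bphi(\bb')=\E_{\bb'}\left[(\hat{\bt}-\bphi(\bb'))Z\right]. \notag
\end{equation}
Gaussian integration gives
\begin{equation}
\E Z^2=e^{\|\bm{a}\|^2},\qquad
\E(\partial_iZ)^2=\sigma^{-2}e^{\|\bm{a}\|^2}\left(\|\partial_i\bnu\|^2+(\bm{a}^T\partial_i\bnu)^2\right). \notag
\end{equation}
Now apply the Cauchy-Schwarz inequality, using $\mse(\bb')\leq C\sigma^2$ and $\|\bm{a}\|\leq C\|\bb-\bb'\|/\sigma$.
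\end{proof}

Wherever $\bm{m}(\bb)\in\cK'$, define
\begin{equation}
\bm{d}(\bb)\triangleq\bpi(\bm{m}(\bb))-\bb,\qquad
\bm{A}(\bb)\triangleq\bm{N}(\bm{m}(\bb))\,\D\bm{m}(\bb). \notag
\end{equation}
The matrix $\bm{A}$ records the motion of the mean along the null space of the FIM. This motion adds variance, and the next lemma limits how much of it a bias can offset. Put $\cB_0=[1/4,3/4]^r$.

\begin{lem} \label{lem_energy}
We have
\begin{equation}
\eta_-+\int_{\cS\cap\cB_0}\|\bm{A}\|^2\,d\bb\leq C(\eta_++\sigma+p). \notag
\end{equation}
\end{lem}
\begin{proof}
Let $\bm{W}(\bb)=\bm{G}(\bb)^{-1}\bm{L}(\bm{m}(\bb))^T\bm{L}(\bm{m}(\bb))$. At points of $\cB$ with $\dist(\bb,\cS)<2\sigma$, Lemma \ref{lem_change} gives $\bm{m}(\bb)\in\cK'$ and
\begin{equation} \label{eq_near}
\|\bm{d}\|\leq C\sigma,\qquad
\|\D\bm{m}\|+\|\D\bm{d}\|+\|\bm{W}\|+\|\D\bm{W}\|\leq C.
\end{equation}
Apply (\ref{eq_split}) at the point $\bm{m}(\bb)$ with $\bm{X}=\D\bm{m}$. Here $\D\bpi\,\bm{X}=\bm{I}+\D\bm{d}$. Dropping the nonnegative term that is quadratic in $\D\bm{d}$, we get
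\begin{equation}
\tr\left(\D\bm{m}\,\bm{G}^{-1}(\D\bm{m})^T\right)\geq\tr\bm{W}+2\,\tr(\bm{W}\D\bm{d})+c\|\bm{A}\|^2. \notag
\end{equation}
On $\cS$ we have $\|\bm{m}-\bphi\|\leq C\sigma$, and hence $\sigma^{-2}\tr\bm{J}^\dagger(\bphi(\bb))=\tr\bm{W}+O(\sigma)$. Theorem \ref{thm_crb} therefore yields
\begin{equation} \label{eq_pointwise}
c\left(\|\bm{A}\|^2+\eta_-\right)\leq C(\eta_++\sigma)-2\,\tr(\bm{W}\D\bm{d})\quad\text{on }\cS.
\end{equation}

Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $\cB_0$ and supported in the interior of $\cB$. Put
\begin{equation} \label{eq_chi}
\chi(\bb)=\left(1-\dist(\bb,\cS)/\sigma\right)_+.
\end{equation}
This function is $\sigma^{-1}$-Lipschitz. It takes its maximum value one on $\cS$, so its gradient vanishes almost everywhere there. Integration by parts and (\ref{eq_near}) give
\begin{equation}
\left|\int_{\cB}\psi\chi\,\tr(\bm{W}\D\bm{d})\right|
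=\left|\int_{\cB}\sum_{i,j}d_i\,\partial_j(\psi\chi W_{ji})\right|
\leq C\sigma\left(1+\frac{p}{\sigma}\right). \notag
\end{equation}
By (\ref{eq_near}), the set $\cB\setminus\cS$ contributes at most $Cp$ to the first integral. Thus $|\int_{\cS}\psi\,\tr(\bm{W}\D\bm{d})|\leq C(\sigma+p)$. Multiply (\ref{eq_pointwise}) by $\psi$ and integrate over $\cS$. The lemma follows because $\eta_-\int_{\cS}\psi\geq\eta_-|\cB_0|-p$.
\end{proof}

For $i<j$, the \emph{$(i,j)$-square of side $\rho$ at $\bb$} is the closed unit-speed path $\bgam:[0,4\rho]\to\R^r$ through the vertices $\bb$, $\bb+\rho\bm{e}_i$, $\bb+\rho\bm{e}_i+\rho\bm{e}_j$ and $\bb+\rho\bm{e}_j$.

\begin{lem} \label{lem_square}
If $\rho\leq1/12$ and $p\leq3^{-r}/4$, there is $\bb\in\cS$ such that every square $\bgam$ of side $\rho$ at $\bb$ lies in $\cB_0$ and satisfies
\begin{equation}
|\{t:\bgam(t)\notin\cS\}|\leq C\rho p,\qquad
\int_{\{t:\,\bgam(t)\in\cS\}}\|\bm{A}(\bgam(t))\|\,dt\leq C\rho\sqrt{\eta_++\sigma+p}. \notag
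\end{equation}
\end{lem}
\begin{proof}
Sum each left side over the pairs $i<j$, and average over $\bb\in\cB_1\triangleq[1/3,2/3]^r$. For fixed $t$, the map $\bb\mapsto\bgam(t)$ translates $\cB_1$ into $\cB_0$. By Fubini's theorem, the Cauchy-Schwarz inequality and Lemma \ref{lem_energy}, the two averages obey the stated bounds. Each sum exceeds four times its average on at most a quarter of $\cB_1$. At most another quarter of $\cB_1$ lies outside $\cS$. Any remaining point will do.
\end{proof}

The last lemma is the only place where Assumption \ref{as_bracket} is used. It says that a closed curve cannot both lie over a square and follow the range of $\bm{J}$.

\begin{lem} \label{lem_curve}
For each $\Lambda$ there are $c_0,\rho_0>0$ with the following property. Let $\bt_0\in\cK$, let $(i,j)$ maximize $\|[\bm{l}_i,\bm{l}_j](\bt_0)\|$, and let $\bgam$ be the $(i,j)$-square of side $\rho\leq\rho_0$ at $\bpi(\bt_0)$. If $\bm{x}:[0,4\rho]\to\R^n$ is a closed Lipschitz curve of length at most $\Lambda\rho$ with $\|\bm{x}(0)-\bt_0\|\leq\rho$, then
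\begin{equation}
\varepsilon(\bm{x})\triangleq\sup_t\|\bpi(\bm{x}(t))-\bgam(t)\|+\int_0^{4\rho}\|\bm{N}(\bm{x}(t))\bm{x}'(t)\|\,dt\geq c_0\rho^2. \notag
\end{equation}
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Put $\rho=\beta\sqrt{\eta_++\kappa^{2/3}}$, where $\beta\geq1$ is a constant to be chosen. The constants $C$ below do not depend on $\beta$. Once $\beta$ is fixed, $\rho$ is as small as we wish for small $\sigma$ and $|\eta|$.

Choose $c_1\in(0,1]$ with $C_1c_1^2\leq1/4$. Suppose that
\begin{equation} \label{eq_contrary}
p\leq c_2\kappa/\rho,
\end{equation}
where $c_2\in(0,1]$ is a small constant. Then $p\leq\kappa^{2/3}$, and so $\eta_++\sigma+p\leq2\rho^2/\beta^2$. Take $\bb$ from Lemma \ref{lem_square}, and let $\bgam$ be the square that Lemma \ref{lem_curve} assigns to $\bt_0=\bphi(\bb)$. If $c_2$ is small enough, then
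\begin{equation}
|\{t:\bgam(t)\notin\cS\}|<c_1\kappa,\qquad
\int_{\{t:\,\bgam(t)\in\cS\}}\|\bm{A}(\bgam(t))\|\,dt\leq C\rho^2/\beta. \notag
\end{equation}
By the first inequality, each point $\bgam(t)$ is within distance $c_1\kappa$ of some $\bb'\in\cS$. Since $\exp(C_1c_1^2\kappa^2/\sigma^2)\leq\sigma^{-1/4}$, Lemma \ref{lem_change} gives $\|\bm{m}(\bgam(t))-\bphi(\bb')\|\leq C\sigma^{3/4}$. Along the whole square, therefore,
\begin{equation}
\bm{m}\in\cK',\qquad \|\bm{d}\|\leq C\sigma^{3/4}+\kappa,\qquad \|\D\bm{m}\|\leq C\sigma^{-1/4}. \notag
\end{equation}
On $\cS$ we have the stronger bound $\|\D\bm{m}\|\leq C$.

Consider the closed curve $\bm{x}=\bm{m}\circ\bgam$. Note that $\kappa\sigma^{-1/4}=o(\kappa^{2/3})$ as $\sigma\to0$, and that $\kappa^{2/3}\leq\rho^2$. The length of $\bm{x}$ is thus at most $C\rho+C\kappa\sigma^{-1/4}\leq\Lambda\rho$, with $\Lambda$ independent of $\beta$. Also $\|\bm{x}(0)-\bt_0\|\leq C\sigma\leq\rho$. Lemma \ref{lem_curve} applies and gives
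\begin{equation}
c_0\rho^2\leq\varepsilon(\bm{x})\leq C\rho^2/\beta+C\kappa\sigma^{-1/4}. \notag
\end{equation}
This is impossible if $\beta$ is a large constant and $\sigma$ is small. Hence (\ref{eq_contrary}) fails, and
\begin{equation}
p\geq\frac{c\,\kappa}{\sqrt{\eta_++\kappa^{2/3}}}. \notag
\end{equation}
This proves the theorem for $\eta\geq0$. For $\eta<0$ it shows that $p\geq c\kappa^{2/3}\geq c\sigma$. Lemma \ref{lem_energy} then gives $\eta_-\leq C(\sigma+p)\leq Cp$, which accounts for the other term of $R(\sigma,\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lipschitz}]
Here the constants may depend on $\Lambda$, and we may assume $p\leq3^{-r}/4$. With $\chi$ as in (\ref{eq_chi}), put $\tilde{\bm{m}}=\bphi+\chi\,(\bm{m}-\bphi)$. Since $\bphi$ is Lipschitz, Lemma \ref{lem_change} gives $\|\bm{m}-\bphi\|\leq C\sigma$ and $\|\D\bm{m}\|\leq C$ within distance $2\sigma$ of $\cS$. So $\tilde{\bm{m}}$ is $C$-Lipschitz on $\cB$, stays within $C\sigma$ of $\bphi$, and equals $\bm{m}$ on $\cS$.

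Let $\rho$ be a sufficiently small constant. Choose $\bb$ and $\bgam$ by Lemmas \ref{lem_square} and \ref{lem_curve} as before. The curves $\tilde{\bm{m}}\circ\bgam$ and $\bm{m}\circ\bgam$ have the same derivative at almost every $t$ with $\bgam(t)\in\cS$. Consequently
\begin{equation}
c_0\rho^2\leq\varepsilon(\tilde{\bm{m}}\circ\bgam)\leq C\sigma+C\rho\sqrt{\eta_++\sigma+p}+C\rho p. \notag
\end{equation}
The left side is a positive constant, so $\sigma$, $|\eta|$ and $p$ cannot all be small.
\end{proof}

\begin{rem}
Under the same assumptions, an estimator that is unbiased on all of $\cB$ has outage one at $\eta=0$. Indeed, if $\cS$ is nonempty, then $\bphi=\bm{m}$ is smooth. Theorem \ref{thm_crb} and (\ref{eq_split}) force $\D\bphi=\bm{L}\circ\bphi$ on $\cS$. At almost every point of $\cS$ the derivatives of the two sides agree as well. The symmetry of second derivatives then makes every bracket vanish at $\bphi(\bb)$, so $|\cS|=0$. The bias used in the next section is therefore necessary.
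\end{rem}

\section{A Design That Attains the Lower Bound} \label{sec_upper}
We now show that Theorem \ref{thm_lower} has the correct order.

\begin{theorem} \label{thm_upper}
Let Assumption \ref{as_model} hold with $r\geq3$. For all sufficiently small $\sigma$ and $|\eta|$, there is a design with outage
\begin{equation}
p\leq C\,R(\sigma,\eta). \notag
\end{equation}
Its selection is defined by a smooth minimum constraint function on the coordinate domain of $(\bpi,\bm{u})$.
\end{theorem}

The estimator is built first, and the constraint function second.

\subsection{Trading Outage for a Smaller MSE}
The estimator will push its output away from the points of a lattice. This raises the MSE near those points and lowers it elsewhere. The push is the following vector field.

\begin{lem} \label{lem_field}
Let $r\geq3$ and $\Gamma>0$. There are positive constants $c,C,t_1$, depending only on $r$ and $\Gamma$, with the following property. For every $\Delta\geq1$ there is a smooth $\bm{z}:\R^r\to\R^r$ with $\|\bm{z}\|+\|\D\bm{z}\|\leq C$ such that
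\begin{equation}
\E\left[2\,\dv\bm{z}(\bm{x}+\bzeta)+\Gamma\|\bm{z}(\bm{x}+\bzeta)\|^2\right]\leq-c\Delta^{-r} \notag
\end{equation}
whenever $\dist(\bm{x},\Delta\mathbb{Z}^r)\geq t_1$ and $\bzeta$ is a centered Gaussian vector with covariance at most $\Gamma\bm{I}$.
\end{lem}
\begin{proof}
Fix smooth functions $g_0,g_1:[0,\infty)\to[0,1]$ as follows. The function $g_0$ is zero on $[0,1/2]$ and one on $[1,\infty)$. The function $g_1$ is nonincreasing, vanishes on $[2\sqrt r,\infty)$, and satisfies $g_1\geq1/2$ and $g_1'\leq-c$ on $[0,\sqrt r]$. Put
\begin{equation}
F(t)=g_0(t)(1+t^{-1/2})g_1(t/\Delta),\qquad
\bm{z}_0(\bm{x})=F(\|\bm{x}\|)\frac{\bm{x}}{\|\bm{x}\|^r},\qquad
\bm{z}(\bm{x})=\sum_{\bm{q}\in\Delta\mathbb{Z}^r}\bm{z}_0(\bm{x}-\bm{q}). \notag
\end{equation}
At most $C$ terms of the sum are nonzero at any point, so $\|\bm{z}\|+\|\D\bm{z}\|\leq C$.

At radius $t$ we have $\dv\bm{z}_0=t^{1-r}F'(t)$. This is nonpositive for $t\geq1$. For $1\leq t\leq\sqrt r\Delta$ it is at most
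\begin{equation}
-\tfrac14t^{-r-1/2}-c\Delta^{-1}t^{1-r}\leq-c\left(t^{-r-1/2}+\Delta^{-r}\right). \notag
\end{equation}
Now let $t=\dist(\bm{x},\Delta\mathbb{Z}^r)$, which never exceeds $\sqrt r\Delta$. If $t\geq1$, keeping only the nearest lattice point shows that $\dv\bm{z}(\bm{x})$ obeys the same upper bound. Moreover,
\begin{equation}
\|\bm{z}(\bm{x})\|^2\leq Ct^{2-2r}\leq Ct^{-r-1}, \notag
\end{equation}
because $r\geq3$. So there is a constant $t_0\geq1$ such that $H\triangleq2\,\dv\bm{z}+\Gamma\|\bm{z}\|^2$ satisfies $H(\bm{x})\leq-c(t^{-r-1/2}+\Delta^{-r})$ for $t\geq t_0$. In addition, $H\leq C$ everywhere.

Suppose that $t\geq2t_0$. On the event $\|\bzeta\|\leq t/2$, the distance from $\bm{x}+\bzeta$ to the lattice lies between $t/2$ and $3t/2$. The complementary event has probability at most $Ce^{-ct^2}$. For $t$ above a constant, it follows that
\begin{equation}
\E H(\bm{x}+\bzeta)\leq-c\left(t^{-r-1/2}+\Delta^{-r}\right)+Ce^{-ct^2}. \notag
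\end{equation}
The term $-ct^{-r-1/2}$ absorbs the exponential for all $t\geq t_1$, where $t_1$ does not depend on $\Delta$.
\end{proof}

Let $\hat{\bb}$ be a Borel choice of a minimizer of $\|\bm{y}-\bnu(\cdot)\|$ over $\cB$. When $\bb$ is the true value, $\|\bnu(\hat{\bb})-\bnu(\bb)\|\leq2\sigma\|\bm{w}\|$. As $\bnu$ is bi-Lipschitz on $\cB$, there is a constant $C_2$ with
\begin{equation} \label{eq_ls}
\|\hat{\bb}-\bb\|\leq C_2\sigma\|\bm{w}\|.
\end{equation}
Given a selection $\bphi$, call $\bb$ \emph{$\Lambda$-regular} if the closed ball of radius $4C_2\kappa$ about $\bb$ lies in the interior of $\cB$, and $\bphi$ is smooth on this ball with first and second derivatives bounded by $\Lambda$.

\begin{lem} \label{lem_estimator}
Let $r\geq3$, let $\sigma$ be small, and let $\delta=0$ or $\sigma\leq\delta\leq1$. For every selection $\bphi$ there are an estimator and a set of measure at most $C\delta$ such that every $\Lambda$-regular $\bb$ outside this set satisfies
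\begin{equation}
\mse(\bb)\leq\tr\bm{J}^\dagger(\bphi(\bb))+\sigma^2\left(C\|\bm{N}(\bphi(\bb))\,\D\bphi(\bb)\|^2+C_\Lambda\sigma-c\delta\right). \notag
\end{equation}
Only the constant $C_\Lambda$ depends on $\Lambda$.
\end{lem}
\begin{proof}
Put $\bm{T}(\bb)=\D\bpi(\bphi(\bb))^T\bm{G}(\bb)$. By compactness of $\cK$, one constant $\Gamma$ bounds $\|\bm{T}\|^2$ and $\|\bm{G}^{-1}\|$ for all selections. If $\delta=0$, take $\bm{z}=\bm{0}$. Otherwise take $\bm{z}$ from Lemma \ref{lem_field} with $\Delta=\delta^{-1/r}$. The estimator is
\begin{equation}
\hat{\bt}=\bphi(\hat{\bb})+\sigma\,\bm{T}(\hat{\bb})\,\bm{z}(\hat{\bb}/\sigma). \notag
\end{equation}

Let $\bb$ be $\Lambda$-regular. In this paragraph and the next, the constants in $O(\cdot)$ may depend on $\Lambda$. The event $\|\bm{w}\|>4\sqrt{\ln(1/\sigma)}$ has probability at most $2^{M/2}\sigma^4$. It contributes $O(\sigma^4)$ to the MSE, since $\hat{\bt}$ is bounded. Outside this event, (\ref{eq_ls}) places $\hat{\bb}$ in the ball of radius $4C_2\kappa$ about $\bb$, so $\D\bnu(\hat{\bb})^T(\bm{y}-\bnu(\hat{\bb}))=\bm{0}$. Expanding this equation at $\bb$ gives
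\begin{equation}
\hat{\bb}=\bb+\sigma\bzeta+O(\sigma^2\|\bm{w}\|^2),\qquad
\bzeta\triangleq\bm{G}^{-1}(\D\bnu)^T\bm{w}\sim\mathcal{N}(\bm{0},\bm{G}^{-1}), \notag
\end{equation}
with the matrices evaluated at $\bb$. Since $\bm{z}$ and $\D\bm{z}$ are bounded,
\begin{equation}
\hat{\bt}-\bphi(\bb)=\sigma\left(\D\bphi\,\bzeta+\bm{T}\bm{z}(\bb/\sigma+\bzeta)\right)+O\left(\sigma^2(1+\|\bm{w}\|^2)\right). \notag
\end{equation}

Squaring and taking expectations, we obtain
\begin{equation}
\sigma^{-2}\mse(\bb)\leq\E\left\|\D\bphi\,\bzeta+\bm{T}\bm{z}(\bb/\sigma+\bzeta)\right\|^2+O(\sigma). \notag
\end{equation}
We have $\D\bpi\,\D\bphi=\bm{I}$, so (\ref{eq_split}) gives
\begin{equation}
\E\|\D\bphi\,\bzeta\|^2\leq\sigma^{-2}\tr\bm{J}^\dagger+C\|\bm{N}\,\D\bphi\|^2. \notag
\end{equation}
For the same reason $(\D\bphi)^T\bm{T}=\bm{G}$. By Gaussian integration by parts, the cross term is
\begin{equation}
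2\,\E\left[\bzeta^T\bm{G}\bm{z}(\bb/\sigma+\bzeta)\right]=2\,\E\left[(\dv\bm{z})(\bb/\sigma+\bzeta)\right]. \notag
\end{equation}
The remaining term is at most $\Gamma\,\E\|\bm{z}(\bb/\sigma+\bzeta)\|^2$.

This finishes the case $\delta=0$. For $\delta>0$, Lemma \ref{lem_field} bounds the sum of the last two terms by $-c\delta$, unless $\bb$ is within $t_1\sigma$ of the lattice $\sigma\Delta\mathbb{Z}^r$. Since $\sigma\Delta\leq1$, these exceptional points of $\cB$ lie in at most $C(\sigma\Delta)^{-r}$ balls of radius $t_1\sigma$. Their measure is at most $C\Delta^{-r}=C\delta$.
\end{proof}

\subsection{Construction of the Constraint Function}
We make the constraint optimal in the sense of \cite{LiYeh} at the center of each cell of a grid, and join the pieces in thin layers.

\begin{proof}[Proof of Theorem \ref{thm_upper}]
Let $\rho$ be small, with $1/\rho$ an integer and $\rho>2\kappa$. Divide $\cB$ into cubes $Q$ of side $\rho$ with centers $\bb_Q$. Let $\bm{V}_Q$ be the matrix $(\D\bm{u})\bm{L}$ evaluated at $\bm{\Psi}(\bb_Q,\bm{0})$. Choose a smooth $\psi_Q$ with values in $[0,1]$, supported in the interior of $Q$, and equal to one at the points of $Q$ at distance at least $\kappa$ from its boundary. Define
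\begin{equation}
\bm{v}(\bb)=\sum_Q\psi_Q(\bb)\bm{V}_Q(\bb-\bb_Q),\qquad
\bm{f}(\bt)=\bm{u}(\bt)-\bm{v}(\bpi(\bt)). \notag
\end{equation}
The Jacobian of $(\bpi,\bm{f})$ is invertible, because that of $(\bpi,\bm{u})$ is. Hence $\D\bm{f}$ has full rank $n-r$, and $\bm{J}$ is positive definite on its kernel. So $\bm{f}$ is a minimum constraint function. Its selection is $\bphi(\bb)=\bm{\Psi}(\bb,\bm{v}(\bb))$, which lies in $\cK$ since $\|\bm{v}\|\leq C\rho\leq1$.

Where $\psi_Q=1$, the selection agrees with $\bphi_Q(\bb)\triangleq\bm{\Psi}(\bb,\bm{V}_Q(\bb-\bb_Q))$. The first and second derivatives of $\bphi_Q$ on $Q$ are bounded by a constant $\Lambda$ that depends only on the model. At $\bb_Q$ we have $\D\bpi\,\D\bphi_Q=\bm{I}$ and $\D\bm{u}\,\D\bphi_Q=\bm{V}_Q$, and these equations force $\D\bphi_Q=\bm{L}$. Thus $\bm{N}\,\D\bphi_Q$ vanishes at $\bb_Q$ and is $O(\rho)$ on $Q$.

Every point farther than $(1+4C_2)\kappa$ from all cell boundaries is $\Lambda$-regular. The other points have measure at most $C\kappa/\rho$. By Lemma \ref{lem_estimator}, there is an estimator with
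\begin{equation} \label{eq_final}
\mse(\bb)\leq\tr\bm{J}^\dagger(\bphi(\bb))+\sigma^2\left(C\rho^2+C\sigma-c\delta\right)
\end{equation}
outside a set of measure at most $C(\kappa/\rho+\delta)$. It remains to choose $\rho$ and $\delta$. Recall that $\sigma^{-2}\tr\bm{J}^\dagger$ lies between two positive constants, and that $\sigma=o(\kappa^{2/3})$.

If $\eta\geq\kappa^{2/3}$, take $\delta=0$ and take $\rho$ within a factor of two of $c_3\sqrt\eta$, with $c_3$ a small constant. Then (\ref{eq_final}) meets the target, and $p\leq C\kappa/\sqrt\eta$.

If $\eta<\kappa^{2/3}$, take $\rho$ within a factor of two of $\kappa^{1/3}$ and take $\delta=C_3(\eta_-+\kappa^{2/3})$, with $C_3$ a large constant. For small $\sigma$ and $|\eta|$ we have $\sigma\leq\delta\leq1$. Again (\ref{eq_final}) meets the target, and now $p\leq C(\eta_-+\kappa^{2/3})$.

In both cases $p\leq C\,R(\sigma,\eta)$.
\end{proof}

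\begin{rem}
Assumption \ref{as_bracket} cannot be dropped from Theorem \ref{thm_lower}. Suppose that $r\geq3$ and that some smooth selection has $\bm{N}\,\D\bphi=\bm{0}$ throughout $\cB$. Lemma \ref{lem_estimator}, with $\delta$ a large multiple of $\sigma$, then gives outage $O(\kappa)$ at $\eta=0$. This happens locally in \emph{real} blind channel estimation. There the constraint $\|\bm{s}\|^2-\|\bm{h}\|^2=\text{const}$ has gradient $2(\bm{s},-\bm{h})$, which spans the null space of the FIM. In the complex problem, the cube-root law is caused by the phase of the scalar ambiguity.
\end{rem}

\section{Conclusions and Discussions} \label{sec_conclusions}
We have measured how far the pointwise optimality of $\bm{J}^\dagger$ extends to a single design. Under Assumptions \ref{as_model} and \ref{as_bracket}, with $r\geq3$, the smallest fraction of parameter values at which the MSE exceeds $\tr\bm{J}^\dagger$ has order $(\ln\mathrm{SNR}/\mathrm{SNR})^{1/3}$ at high SNR. A smooth minimum constraint function attains this order. Neither a fixed Lipschitz selection nor an everywhere unbiased estimator can make the fraction tend to zero.

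The constants depend on the model, and we have not optimized them. For $r=2$ the lower bounds remain valid, but Lemma \ref{lem_field} does not apply and we claim no matching design. It would also be useful to know the law for non-Gaussian noise, since the logarithm in $\kappa$ comes from the Gaussian tail.

\appendix[Proof of Lemma \ref{lem_curve}]
The constants here may depend on $\Lambda$. Write $\varepsilon=\varepsilon(\bm{x})$. The curve stays within $(\Lambda+1)\rho$ of $\bt_0$, so it lies in $\cK'$ for small $\rho$. Put
\begin{equation}
\bm{\xi}(t)=\bm{x}(t)-\bm{x}(0),\qquad
\bm{\xi}_0(t)=\bm{L}(\bt_0)\left(\bgam(t)-\bgam(0)\right). \notag
\end{equation}
Along the curve, $\bm{N}$ and $\D\bpi$ differ from their values at $\bt_0$ by $O(\rho)$. As the length is $O(\rho)$,
\begin{align}
\bm{N}(\bt_0)\bm{\xi}(t)&=\int_0^t\bm{N}(\bm{x})\bm{x}'+O(\rho^2)=O(\varepsilon+\rho^2), \notag\\
\D\bpi(\bt_0)\bm{\xi}(t)&=\bpi(\bm{x}(t))-\bpi(\bm{x}(0))+O(\rho^2)=\bgam(t)-\bgam(0)+O(\varepsilon+\rho^2). \notag
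\end{align}
The identity $\bm{I}=\bm{N}+\bm{L}\,\D\bpi$ now gives
\begin{equation} \label{eq_close}
\sup_t\|\bm{\xi}(t)-\bm{\xi}_0(t)\|\leq C(\varepsilon+\rho^2).
\end{equation}

Let $\bm{k}=[\bm{l}_i,\bm{l}_j](\bt_0)$. By Assumption \ref{as_bracket} and compactness, $c\leq\|\bm{k}\|\leq C$. Differentiate $\D\bpi\,\bm{l}_j=\bm{e}_j$ along $\bm{l}_i$, exchange $i$ and $j$, and subtract. This shows that $\D\bpi(\bt_0)\bm{k}=\bm{0}$, so $\bm{N}(\bt_0)\bm{k}=\bm{k}$.

Define the vector field $\bm{a}(\bt)=\bm{N}(\bt)\bm{k}$, and put $\bm{M}=\D\bm{a}(\bt_0)$. We estimate its circulation
\begin{equation}
I\triangleq\int_0^{4\rho}\bm{x}'(t)^T\bm{a}(\bm{x}(t))\,dt \notag
\end{equation}
in two ways. Since $\bm{N}$ is symmetric, the definition of $\varepsilon$ gives $|I|\leq C\varepsilon$. On the other hand, $\bm{a}(\bm{x}(t))=\bm{a}(\bm{x}(0))+\bm{M}\bm{\xi}(t)+O(\rho^2)$. The constant term integrates to zero on a closed curve, so
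\begin{equation}
I=\int(\bm{\xi}')^T\bm{M}\bm{\xi}+O(\rho^3). \notag
\end{equation}
Both $\bm{\xi}$ and $\bm{\xi}_0$ vanish at the endpoints. Integration by parts and (\ref{eq_close}) give
\begin{equation}
\int(\bm{\xi}')^T\bm{M}\bm{\xi}-\int(\bm{\xi}_0')^T\bm{M}\bm{\xi}_0
=\int(\bm{\xi}')^T\bm{M}(\bm{\xi}-\bm{\xi}_0)-\int(\bm{\xi}-\bm{\xi}_0)^T\bm{M}\bm{\xi}_0'
=O(\rho\varepsilon+\rho^3). \notag
\end{equation}
The curve $\bm{\xi}_0$ is a parallelogram with sides $\rho\bm{l}_i(\bt_0)$ and $\rho\bm{l}_j(\bt_0)$. Hence, with all vectors evaluated at $\bt_0$,
\begin{equation}
\int(\bm{\xi}_0')^T\bm{M}\bm{\xi}_0=\rho^2\left(\bm{l}_j^T\bm{M}\bm{l}_i-\bm{l}_i^T\bm{M}\bm{l}_j\right). \notag
\end{equation}
Differentiating $\bm{l}_j^T\bm{a}=0$ along $\bm{l}_i$ gives $\bm{l}_j^T\bm{M}\bm{l}_i=-\bm{k}^T(\D\bm{l}_j)\bm{l}_i$, and likewise with $i$ and $j$ exchanged. The last integral therefore equals $-\rho^2\|\bm{k}\|^2$.

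Comparing the two estimates of $I$ yields $\rho^2\|\bm{k}\|^2\leq C(\varepsilon+\rho^3)$. For sufficiently small $\rho_0$, this gives $\varepsilon\geq c_0\rho^2$.

\begin{thebibliography}{99}

\bibitem{StoicaNg}
P.~Stoica and B.~C. Ng, ``On the Cram\'er-Rao bound under parametric constraints,'' \emph{IEEE Signal Process. Lett.}, vol.~5, pp.~177--179, 1998.

\bibitem{LiYeh}
Y.-H. Li and P.-C. Yeh, ``An interpretation of the Moore-Penrose generalized inverse of a singular Fisher information matrix,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012; arXiv:1107.1944.

\bibitem{Carvalho2000}
E.~de Carvalho, J.~Cioffi, and D.~Slock, ``Cram\'er-Rao bounds for blind multichannel estimation,'' in \emph{Proc. IEEE GLOBECOM}, 2000.

\bibitem{Carvalho2017}
E.~de Carvalho and D.~Slock, ``Cram\'er-Rao bounds for blind multichannel estimation,'' arXiv:1710.01605, 2017.

\bibitem{Abdallah}
S.~Abdallah and I.~N. Psaromiligkos, ``Widely linear vs.\ conventional subspace-based estimation of SIMO flat-fading channels: Mean-squared error analysis,'' arXiv:1106.2994, 2011.

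\bibitem{DoLozano}
H.~Do and A.~Lozano, ``Cram\'er-Rao bound for arbitrarily constrained sets,'' arXiv:2601.19539, 2026.

\bibitem{Alberti}
G.~Alberti, ``A Lusin type theorem for gradients,'' \emph{J. Funct. Anal.}, vol.~100, pp.~110--118, 1991.

\bibitem{Balogh}
Z.~M. Balogh, ``Size of characteristic sets and functions with prescribed gradient,'' \emph{J. Reine Angew. Math.}, vol.~564, pp.~63--83, 2003.

\bibitem{LeCam}
L.~Le Cam, ``On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates,'' \emph{Univ. California Publ. Statist.}, vol.~1, 1953.

\bibitem{HodgesLehmann}
J.~L. Hodges, Jr. and E.~L. Lehmann, ``Some applications of the Cram\'er-Rao inequality,'' in \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}, 1951, pp.~13--22.

\bibitem{ChapmanRobbins}
D.~G. Chapman and H.~Robbins, ``Minimum variance estimation without regularity assumptions,'' \emph{Ann. Math. Statist.}, vol.~22, pp.~581--586, 1951.

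\bibitem{Stein}
C.~M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, pp.~1135--1151, 1981.

\bibitem{Brown}
L.~D. Brown, ``Admissible estimators, recurrent diffusions, and insoluble boundary value problems,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~855--903, 1971.

\bibitem{Bickel}
P.~J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol.~9, pp.~1301--1309, 1981.

\bibitem{RauchTaylor}
J.~Rauch and M.~Taylor, ``Potential and scattering theory on wildly perturbed domains,'' \emph{J. Funct. Anal.}, vol.~18, pp.~27--59, 1975.

\bibitem{KohnMuller}
R.~V. Kohn and S.~M\"uller, ``Surface energy and microstructure in coherent phase transitions,'' \emph{Comm. Pure Appl. Math.}, vol.~47, pp.~405--435, 1994.

\bibitem{Lee}
J.~M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd~ed. New York: Springer, 2013.

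\end{thebibliography}

\end{document}
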